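# Learning *k*-term DNF Formulas with an Incomplete or Noisy Oracle in Time Subexponential in *k*

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact identification of $k$-term DNF formulas over $n$ variables when each membership query is persistently left unanswered with probability $p$. Goldman and Mathias solved this problem in time $n^{O(k^2)}$ for fixed $p$. We give an algorithm with running time $\mathrm{poly}(n,1/(1-p))\cdot 2^{O(k^{1/3}\lg^4k)}$. A variant that asks only DNF equivalence queries and outputs a $k$-term DNF formula, as theirs does, runs in time $\mathrm{poly}(n,1/(1-p))\cdot 2^{O(k^2)}$. Both algorithms also tolerate persistent classification noise of any known rate below $1/2$.

## 1 Introduction

Algorithms that learn with membership and equivalence queries [Ang88] often depend on the label of one carefully chosen instance. If the teacher cannot supply that label, and asking again does not help, they break down. Two models capture such persistent faults. In the incomplete oracle of Angluin and Slonim [AS94], each instance is answered "I don't know" with probability $p$. In the model of Goldman, Kearns and Schapire [GKS90], each label is reversed with probability $\eta$.

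These faults can be a real obstacle. Under cryptographic assumptions, the incomplete oracle is strictly weaker than the complete one [FSW07]. On the positive side, Angluin and Slonim learn monotone DNF formulas with an incomplete oracle, and Bshouty and Eiron [BE02] do so in time polynomial in $1/(1-p)$.

Goldman and Mathias [GM92] treated $k$-term DNF formulas. Their algorithm asks DNF equivalence queries, outputs a $k$-term formula, and fails with probability at most $\delta$. It takes time $O(n^{k^2+4d+4}\lg^6(1/\delta))$, where $d$ grows like $\lg(1/(1-p))$. Chen [Che94] handled a subclass with a nonconstant number of terms. Bshouty and Owshanko [BO01] learn finite automata with an incomplete oracle. A $k$-term formula has an automaton with $O(n2^k)$ states [Kus97], but it may need $2^{\Omega(k)}$ states, so this route remains exponential in $k$.

Our main result (Theorem 2) is an algorithm that exactly identifies any $k$-term DNF formula with an incomplete oracle in time
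$$\mathrm{poly}\left(n,\tfrac1{1-p},\lg\tfrac1\delta\right)\cdot 2^{O(k^{1/3}\lg^4k)}.$$
This is polynomial for $k=O(\lg^3n/(\lg\lg n)^{12})$, even if only an inverse polynomial fraction of the queries is answered. The hypotheses are circuits. Under all the representational requirements of [GM92], we obtain the same bound with $2^{O(k^2)}$ as the last factor (Theorem 3). Both results hold for persistent noise of known rate $\eta$, with $1-2\eta$ in place of $1-p$. They hold even if the adversary choosing counterexamples knows where all the faults are.

With a complete oracle, Blum and Rudich [BR95] achieved time $\mathrm{poly}(n,2^k)$. Alman, Nadimpalli, Patel and Servedio [ANPS25] improved this to $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$. With equivalence queries alone, Klivans and Servedio [KS04] achieve $2^{O(n^{1/3}\lg k\lg n)}$.

The central step of this paper (Theorem 1) converts *any* complete-oracle learner for $k$-term DNF into a fault-tolerant one, at the cost of a polynomial slowdown and a factor $2^{\tilde O(k^{1/3})}$. We do not try to recover the missing labels. Instead we learn auxiliary $k$-term formulas whose labels can be computed exactly from the faulty oracle. Applied to [ANPS25], the conversion gives exponent $1/2$. To reach $1/3$ we supply our own base learner.

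Several ingredients are borrowed. The use of Chebyshev polynomials follows [KS04], and feeding a halfspace learner with features found by queries follows [ANPS25]. Protected variables appear in [BR95, ANPS25], and descent to a minimal positive instance in [Ang88, Bsh95]. Guessing a few examples of one term is used in [DDS15, DKR25]. Searching several levels away to get past missing answers goes back to [AS94].

## 2 Definitions

The target $f$ is a disjunction of at most $k$ terms over the variables $[n]$, where $n,k\ge2$ are known. A term $t$ is a consistent set of literals, and $\mathrm{var}(t)$ is its set of variables. A variable is *free* in $t$ if it lies outside $\mathrm{var}(t)$, and a set is free in $t$ if all its members are.

We identify an instance $x$ with the set of its $n$ true literals, so $t\cap x$ is a term. Let $\mathrm{viol}(t,x)$ be the set of variables on which $x$ falsifies $t$. We write $x\oplus R$ for $x$ with the variables of $R$ flipped. We write $x[H]z$ for the instance equal to $x$ on $H$ and to $z$ elsewhere.

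For each term $t$ of $f$ that is false at $x$, pick one variable of $\mathrm{viol}(t,x)$. These variables form the *protected set* $\mathrm{prot}(x)$, of size at most $k$. An instance that agrees with $x$ on $\mathrm{prot}(x)$ satisfies only terms of $f$ that $x$ satisfies.

An equivalence query $\mathrm{Equiv}(h)$ takes a circuit $h$ and returns "yes" or a counterexample. A *complete* membership query returns $f(x)$. A *faulty oracle* with known parameters $p_0\ge 0$ and $\beta>0$ is a table of independent random answers, one for each instance. The answer is "yes" with probability exactly $p_0$ on a negative instance, and at least $p_0+\beta$ on a positive one. The incomplete oracle has $p_0=0$ and $\beta=1-p$. Persistent noise has $p_0=\eta$ and $\beta=1-2\eta$. Counterexamples may depend on the whole table and on the learner's past coin flips.

A *learner* stops only when an equivalence query returns "yes". It has expected time $T$ if its expected number of steps is at most $T$ against every adversary. Some of our learners restart after a fixed number of rounds. We call the period between restarts a *pass*.

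**Observation 1** *Suppose that at most $N$ rounds of a pass can make progress, and that each completed round does so with conditional probability at least $\epsilon$. If a pass has $2N/\epsilon$ rounds, then the expected number of passes is at most 2.*

**Proof:** The expected number of completed rounds in a pass is at most $N/\epsilon$. By Markov's inequality, each pass is completed with conditional probability at most $1/2$. ■

## 3 Approximating a Term

Our fast procedures do not find a term $\tau$ exactly. They find a longer term $U\supseteq\tau$, and use a low-degree polynomial to recognize $\tau$ among the instances close to $U$.

The procedure SAMPLE$(\mathcal U,V,w,s)$ takes a list $\mathcal U$ of terms, a set $V$ of variables, and integers $w,s\ge1$. Say that $x$ is *near* $U$ if $\mathrm{viol}(U,x)\subseteq V$ and $|\mathrm{viol}(U,x)|\le w$. Let $\Delta=2\lceil\sqrt w\lg(4s)\rceil$. For $U\in\mathcal U$ and $R\subseteq V$ with $|R|\le\Delta$, let $\phi_{U,R}(x)$ indicate that $x$ is near $U$ and $R\subseteq\mathrm{viol}(U,x)$. These features and the constant 1 form a vector $\Phi(x)$ of length
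$$F\le1+|\mathcal U|(|V|+1)^\Delta.$$

SAMPLE runs the Perceptron algorithm. Starting from $v=0$, it queries the hypothesis "$v\cdot\Phi(x)>0$". On a counterexample $x$ it adds $\chi(x)\Phi(x)$ to $v$, where $\chi=2f-1$. After $M=(8s2^\Delta F)^2$ counterexamples, it returns one of them uniformly at random.

For the analysis, fix at most $s$ pairs $(\tau,U_\tau)$ with $\tau\subseteq U_\tau\in\mathcal U$. Call $x$ *informative* if either

- $x$ is negative and satisfies some $\tau$, or
- $x$ is positive and there is no pair for which $x$ satisfies $\tau$ and is near $U_\tau$.

The next proof uses the usual Perceptron argument for inseparable data (compare [FS99]).

**Lemma 1** *If* SAMPLE *collects $M$ counterexamples, at least a $1/(10s)$ fraction of them are informative.*

**Proof:** Let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $\Delta/2$. Its absolute value is at most 1 on $[-1,1]$, and
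$$\mathrm{Ch}(1+1/w)\ge\tfrac12(1+1/\sqrt w)^{\Delta/2}\ge2s.$$
Put $P(c)=\big(\mathrm{Ch}(1+(1-c)/w)/\mathrm{Ch}(1+1/w)\big)^2$. Then $P(0)=1$, and $0\le P(c)\le1/(4s)$ for $1\le c\le w$. Define
$$\psi(x)=-\tfrac12+\sum_\tau \mathbf 1[x\text{ near }U_\tau]\,P(|\mathrm{viol}(\tau,x)|).$$
We have $\chi\psi\ge1/4$ on uninformative instances, and $|\psi|\le s$ everywhere.

For integers $0\le c\le w$, Newton's formula gives $P(c)=\sum_{j\le\min(\Delta,w)}\gamma_j\binom cj$. Here $\gamma_j$ is the $j$th difference of $P$ at 0, so $|\gamma_j|\le2^j$. Also,
$$\mathbf 1[x\text{ near }U_\tau]\binom{|\mathrm{viol}(\tau,x)|}{j}=\sum_{R\subseteq V\cap\mathrm{var}(\tau),\ |R|=j}\phi_{U_\tau,R}(x).$$
Hence $\psi=v^*\cdot\Phi$ for a vector with $\|v^*\|\le s2^\Delta\sqrt F$.

Each update raises $\|v\|^2$ by at most $F$, so finally $\|v\|\le\sqrt{FM}$. If $\alpha$ is the informative fraction, then
$$M\big((1-\alpha)/4-\alpha s\big)\le v^*\cdot v\le s2^\Delta F\sqrt M=M/8.$$
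Thus $\alpha\ge1/(8s+2)\ge 1/(10s)$. ■

## 4 Learning *k*-term DNF Formulas

We first describe a base learner that uses a complete oracle. We then show how to use any such learner when the oracle is faulty.

### 4.1 Anchors

Let $q\ge2$ be the least integer with
$$k(k+1)^2(qk+1)(q+3)2^{-q}\le1/2.$$
Put $\lambda=q(k+1)$ and $K=2\lambda+k$. Thus $q=O(\lg k)$ and $K=O(k\lg k)$. A term $A$ is an *anchor* for $\tau$ if $\tau\subseteq A$ and $|A\setminus\tau|\le K$.

We will find anchors for slightly shortened terms of $f$. Call a literal of a term $t$ of $f$ *loose* if, for some other term $t'$ of $f$, either

1. it is the only literal of $t$ whose negation is in $t'$, or
2. it lies in $t\setminus t'$, and $|t\setminus t'|\le K+q$.

A *fragment* is obtained from a term of $f$ by deleting fewer than $q$ loose literals. A term has at most $k(K+q+1)$ loose literals. So the number of fragments is at most
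$$s=k\,(k(K+q+2))^q=2^{O(\lg^2k)},$$
regardless of $n$.

FIND-ANCHOR (Figure 1) takes a positive instance $y$ and a set $Z$ of negative instances. By renaming literals we assume $y=1^n$. Its subroutine DESCEND starts from a positive instance. It lowers ones outside $X$, one at a time, for as long as some such change keeps the instance positive. It returns the set of remaining ones.

```
FIND-ANCHOR(y, Z):
  X ← ∅;  S, H ← [n]
  Repeat at most (k+1)²(qk+1) times
    Draw r uniformly from {0,1}ⁿ;  u ← y[H]r
    (a) If z[H]r is positive for some z ∈ Z
          z' ← z
          While some i ∉ H has z'ᵢ ≠ rᵢ and z'⊕i negative:  z' ← z'⊕i
          D ← {i ∉ H : z'ᵢ ≠ rᵢ};  H ← H ∪ D
    (b) Else if u, or some u⊕j with j ∉ H, is negative
          Lower that instance's ones outside S, one at a time,
            until it is positive; let i be the last variable lowered
          X ← X ∪ {i};  S, H ← [n]
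    (c) Else
          E ← {i ∈ H∖X : u⊕i is positive}
          If |E| ≤ kλ then ρ ← ⌈lg k⌉+1 else ρ ← 1
          For each R ⊆ E with |R| ≤ ρ and u⊕R positive
            S_R ← DESCEND(u⊕R)
          If |S_R| < |S| for some R then S, H ← S_R
          Else return the term formed by the literals of y on H
  Return y
```
*Figure 1: Finding an anchor with a complete oracle.*

### 4.2 The Basic Framework

The base learner (Figure 2) shortens its anchors by intersecting them with a few positive examples. Its parameters are $w=\lceil(K/\lg s)^{2/3}\rceil$ and $m=\lceil K/w\rceil$.

```
LEARN-COMPLETE:
  Repeat forever
    Y, Z, 𝒜 ← ∅
    Repeat 80s²(K+1) times
      𝒰 ← {A ∩ y₁ ∩ … ∩ yⱼ : A ∈ 𝒜, each yᵢ ∈ Y, 0 ≤ j ≤ m}
      V ← union of those sets viol(A,y), A ∈ 𝒜, y ∈ Y, of size ≤ K
      x ← SAMPLE(𝒰, V, w, s)
      If x is negative then add x to Z
      Else add x to Y and add FIND-ANCHOR(x, Z) to 𝒜
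```
*Figure 2: The base learner.*

### 4.3 Filters

We now turn to the faulty oracle. For a sufficiently large absolute constant $C$, put
$$a=\left\lceil C\left(\lg\tfrac n\beta+\lg\lg\tfrac4\delta+k^{1/3}\lg^4k\right)\right\rceil,\qquad \kappa=k+a,\qquad d=\lceil a/\lg\kappa\rceil.$$
Our goal is running time $2^{O(a)}$. By considering $a\ge k$ and $a<k$ separately, we see that
$$\kappa^{1/3}\lg^2\kappa\le\epsilon a, \tag{1}$$
where the constant $\epsilon$ can be made as small as we like by increasing $C$.

A *test set* is a subcube or a set of the form $\{x\oplus R:R\subseteq V,\ |R|=d\}$. The procedure TEST$(\Sigma)$ queries all of a test set $\Sigma$. It accepts if $\Sigma$ is nonempty and the number of "yes" answers is at least $p_0|\Sigma|+\frac\beta2\sqrt{2^a|\Sigma|}$. Call the table *reliable* if, for every nonempty test set $\Sigma$,

- TEST rejects when $\Sigma$ has no positive instance, and
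- TEST accepts when $\Sigma$ has at least $\sqrt{2^a|\Sigma|}$ positive instances.

There are at most $2\cdot4^n$ test sets. By Hoeffding's inequality, the table is unreliable with probability at most $2\cdot4^n\exp(-\beta^22^{a-1})\le\delta/2$. **From now on we fix a reliable table.** The remaining probabilities are over the learner's coins.

A *block* is a set $B$ of $50a$ variables, and a *pattern* is an element $\sigma\in\{0,1,*\}^B$. Let $Q_\sigma(x)$ be the subcube that agrees with $x$ outside $B$ and with $\sigma$ on its unstarred positions. The *projection* $f_\sigma$ is defined by
$$f_\sigma(x)=1\iff Q_\sigma(x)\text{ contains a positive instance}.$$
It is a DNF formula with at most $k$ terms: discard the terms that $\sigma$ falsifies, and erase the literals on $B$ from the others. Call $\sigma$ *good* if every term of $f$ that is not discarded has at least $a$ starred free variables.

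**Lemma 2** *A uniformly random pattern is good with probability at least $1-k2^{-12a}$. If $\sigma$ is good, then $f_\sigma(x)$ can be computed exactly, for every $x$, in time $2^{O(a)}$.*

**Proof:** Fix a term, and let $N$ count its starred free variables. Consider the expectation of $\mathbf 1[\text{not discarded}]\,2^{-N}$. Each variable of $B$ contributes a factor $2/3$ if it occurs in the term, and $5/6$ otherwise. So the term survives with $N<a$ with probability at most $2^a(5/6)^{50a}\le2^{-12a}$. A union bound gives the first claim.

Suppose $\sigma$ is good. If $f_\sigma(x)=1$, then $Q_\sigma(x)$ contains an entirely positive subcube of dimension $a$, which TEST accepts. If $f_\sigma(x)=0$, then TEST rejects every subcube of $Q_\sigma(x)$. So it suffices to test the at most $3^{50a}$ subcubes of dimension $a$. ■

For a *slack* $\ell\in\{0,a\}$, let
$$L_\ell=(\lfloor k/(\ell+1)\rfloor+1)(50a+\ell).$$
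Then $L_0\le\kappa^3$ and $L_a\le51\kappa$. Given a set $I$ of at least $L_\ell$ variables, choose in it $\lfloor k/(\ell+1)\rfloor+1$ disjoint groups of size $50a+\ell$. Draw a fresh random pattern for every block contained in a group. The conjunction of the resulting projections is a *filter* on $I$.

A filter of slack 0 has $k+1$ projections. One of slack $a$ has at most $(k+1)\binom{51a}{a}\le(k+1)2^{8a}$. By Lemma 2, a filter of either kind contains a bad pattern with probability at most $k(k+1)2^{-4a}\le2^{-3a}$.

**Lemma 3** *Every filter rejects all negative instances. If $I$ is free in a term $t$ of $f$, then a filter on $I$ accepts every instance satisfying $t$.*

**Proof:** Let $x$ be negative. Some group contains at most $\ell$ variables of $\mathrm{prot}(x)$, so some block avoids $\mathrm{prot}(x)$. The projection for that block is 0 at $x$. For the second claim, $t$ is a term of every projection in the filter. ■

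### 4.4 Handling Faulty Membership Queries

By Lemma 3, a filter on a wrongly guessed set does no harm, while one correct guess accounts for a whole term. It remains to find free sets, and to deal with terms that have few free variables.

A *cube function* equals $f$ on some subcube $Q$ and is 0 elsewhere. A *pool* is a collection of filters and cube functions. Their disjunction $G$ satisfies $G\le f$. The *components* of the pool are its cube functions and the projections in its filters.

Every component has its own learner, suspended at an equivalence query. A projection has a copy of a base learner $\mathcal B$, whose membership queries are answered by Lemma 2. A cube function has a copy of LEARN-CUBE (Figure 3), whose hypothesis is extended by 0 outside $Q$. Let $\hat G$ be obtained from $G$ by replacing each component with its learner's current hypothesis.

The procedure RESIDUAL$(h)$ asks $\mathrm{Equiv}(\hat G\vee h)$. On a counterexample $x$, it evaluates every component at $x$. For cube functions this is possible because the counterexample reveals $f(x)$. If some learner is wrong at $x$, then RESIDUAL gives it $x$, runs it to its next equivalence query, and starts over. Otherwise RESIDUAL returns $x$.

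**Observation 2** *If all patterns are good, an instance $x$ returned by* RESIDUAL$(h)$ *has $G(x)=0$ and $h(x)\ne f(x)$.*

**Proof:** We have $\hat G(x)=G(x)\le f(x)$. If this value were 1, then $x$ would not be a counterexample. So it is 0, and $h$ errs at $x$. ■

LEARN-CUBE$(Q)$ takes the restriction of $f$ to $Q$ as its target and keeps a private pool. Its variables are the set $V$ of at most $\kappa^{13}$ variables that vary in $Q$. Its parameters are $w'=\lceil\kappa^{2/3}\rceil$ and $m'=\lceil L_a/w'\rceil+1$.

The main procedure, LEARN-FAULTY, covers positive examples by such cubes. If examples keep escaping the cubes, then some term has many free variables, and SPREAD finds a free set. An *interval* of $V$ is a set of its elements that are consecutive in index order.

```
LEARN-CUBE(Q):
  Repeat forever
    Y ← ∅;  empty the private pool
    Repeat 20k²m' times
      𝒰 ← {y₁ ∩ … ∩ yⱼ : each yᵢ ∈ Y, 1 ≤ j ≤ m'}
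      For each U ∈ 𝒰 with at least L_a free variables in V
        Add a filter of slack a on those variables
      x ← SAMPLE(𝒰, V, w', k), using RESIDUAL in place of Equiv
      If x is positive then add x to Y

SPREAD(y, V):
  For each interval V' of V and each i₀ ∈ V'
    I ← {i₀}
    While |I| < L₀ and, for some i ∈ V'∖I, TEST accepts
          {y ⊕ (I ∪ {i} ∪ R) : R ⊆ V'∖(I ∪ {i}), |R| = d}
      Add one such i to I
    If |I| = L₀ then output I

LEARN-FAULTY:
  Start with an empty pool
  Repeat forever                                          (a stage)
    V, Y ← ∅
    Repeat kκ¹⁰ times                                     (a batch)
      For j = 0, …, k
        yⱼ ← RESIDUAL(0);  add yⱼ to Y
        Add the cube function of Qⱼ = {yⱼ ⊕ R : R ⊆ V}
      Remove these k+1 cube functions
      For each i < j pick a variable outside V where yᵢ and yⱼ differ
      Add all the picked variables to V
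    For each y ∈ Y and each I output by SPREAD(y, V)
      Add a filter of slack 0 on I
```
*Figure 3: Learning with a faulty oracle.*

## 5 Analysis

We first analyze the base learner, then the three procedures of Figure 3. Finally we combine the bounds.

### 5.1 Correctness of FIND-ANCHOR and LEARN-COMPLETE

The main point is that step (a) cannot enlarge $H$ by much, however large $Z$ is. We use a standard consequence of Hall's theorem, of the kind used in crown decompositions.

**Lemma 4** *For every $S\subseteq[n]$ there is $S^*\supseteq S$ with $|S^*\setminus S|\le qk$ and the following property. The terms $t$ of $f$ with $\mathrm{var}(t)\not\subseteq S^*$ have pairwise disjoint sets $N_t\subseteq\mathrm{var}(t)\setminus S^*$ of size $q$.*

**Proof:** For a set $J$ of terms, let $\mathrm{var}(J)$ be the union of their variable sets. Choose $J_0$ maximizing $q|J|-|\mathrm{var}(J)\setminus S|$, and put $S^*=S\cup\mathrm{var}(J_0)$. Comparison with the empty set gives $|S^*\setminus S|\le qk$. For $J$ disjoint from $J_0$, comparison with $J_0\cup J$ gives $|\mathrm{var}(J)\setminus S^*|\ge q|J|$. Apply Hall's theorem to $q$ copies of each term outside $J_0$. ■

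Fix such a choice for each $S$. Call the string $r$ drawn in an iteration *lucky* if, for the current $S$ and $H$ and every term $t$ of $f$:

1. if $N_t$ is defined, then $r$ falsifies at least two literals of $t$ on $N_t$;
2. if $t$ has at least $q$ literals outside $H$, then $r$ falsifies one of them;
3. if $t$ has at least $q$ unnegated literals outside $H$, then $r$ falsifies one of them.

A draw is unlucky with conditional probability at most $k(q+1)2^{-q}+2k2^{-q}$. By the choice of $q$, all draws in a call are lucky with probability at least $1/2$.

Write $t^+$ for the set of unnegated variables of $t$. If DESCEND stops at an instance satisfying $t$, it returns exactly $X\cup t^+$, since any other one could still be lowered. Throughout the call, $X\subseteq S\subseteq H$, and the instance whose ones are $S$ is positive. In particular, step (b) is well defined.

**Lemma 5** *If all draws are lucky, then $H\subseteq S^*$ throughout, and* FIND-ANCHOR *returns from step (c).*

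**Proof:** Whenever $S$ is assigned, $H=S$. Now consider step (a) with $H\subseteq S^*$. The set $D$ is nonempty because $z[H]r$ is positive. For each $i\in D$, the instance $z'\oplus i$ satisfies some term $t_i$. Since $z'$ is negative, $\mathrm{viol}(t_i,z')=\{i\}$, so these terms are distinct.

If $i\in D\setminus S^*$, then $N_{t_i}$ is defined. By condition 1, $z'\oplus i$ differs from $r$ on two variables of $N_{t_i}$. These lie outside $S^*\supseteq H$, and hence in $D\setminus S^*$. The sets $N_{t_i}$ are disjoint, so
$$|D\setminus S^*|\ge2|D\setminus S^*|.$$
Therefore $D\subseteq S^*$. It follows that step (a) occurs at most $qk$ times in a row.

In step (b), the first positive instance reached satisfies a term containing $\bar x_i$. That instance is 1 on $X$, so this term negates no variable of the old $X$. Thus step (b) increases the number of terms that negate a variable of $X$, and it occurs at most $k$ times.

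While $X$ is fixed, step (c) assigns to $S$ sets of the form $X\cup t^+$ of strictly decreasing size. It does so at most $k$ times. Hence the call returns from step (c) within $(k+1)^2(qk+1)$ iterations. ■

**Lemma 6** *With probability at least $1/2$,* FIND-ANCHOR$(y,Z)$ *returns an anchor for a fragment that is true at $y$ and false on all of $Z$.*

**Proof:** Suppose all draws are lucky, and consider the last iteration. Each $S_R$ has the form $X\cup t^+$ and consists of ones of $u$. Condition 3 gives $|S_R\setminus H|<q$. Also $|S_R|\ge|S|\ge|H|-qk$ by Lemma 5. Hence $|H\setminus S_R|\le\lambda$.

Call a set of the form $H\setminus(X\cup t^+)$ *small* if it has at most $\lambda$ elements. There are at most $k$ small sets, and every $R$ that was tried lies in one of them. Applying this to singletons gives $|E|\le k\lambda$. So $\rho=\lceil\lg k\rceil+1$.

Let $t$ be any term satisfied by $u$, and let $W=H\setminus(X\cup\mathrm{var}(t))$. Then $W\subseteq E$. Suppose $|W|\ge2\lambda$. Then $\rho$ independent uniform elements of $W$ lie in a common small set with probability at most $k2^{-\rho}<1$. So some $R\subseteq W$ with $|R|\le\rho$ lies in no small set. But $u\oplus R$ satisfies $t$, so $R$ was tried, a contradiction. Since $|X|\le k$, we conclude that
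$$|H\setminus\mathrm{var}(t)|\le K\quad\text{for every term $t$ satisfied by }u. \tag{2}$$

Step (b) did not apply, so $u$ satisfies some term $t$. Let $\tau$ consist of its literals on $H$. Then $y$ satisfies $\tau$, and by (2) the output is an anchor for $\tau$. If some $z\in Z$ satisfied $\tau$, then $z[H]r$ would satisfy $t$, and step (a) would have applied. Condition 2 gives $|t\setminus\tau|<q$.

It remains to show that a literal of $t$ on a variable $i\notin H$ is loose. Since step (b) did not apply, $u\oplus i$ satisfies some term $t'$. If $u$ does not satisfy $t'$, then $t$ and $t'$ conflict at $i$ and nowhere else. If $u$ does satisfy $t'$, then $i\notin\mathrm{var}(t')$, and (2) applied to $t'$ gives $|t\setminus t'|\le K+q$. In both cases the literal is loose. ■

**Lemma 7** LEARN-COMPLETE *has expected time $\mathrm{poly}(n)2^{O(k^{1/3}\lg^4k)}$.*

**Proof:** Consider one pass. Call a fragment *alive* if it is false on all of $Z$. When a fragment $\tau$ first has an anchor $A_\tau$ in $\mathcal A$, put $U_\tau=A_\tau$. In each round, apply Lemma 1 to the pairs $(\tau,U_\tau)$ of alive fragments that have anchors.

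Suppose the returned $x$ is informative. If $x$ is negative, an alive fragment dies. If $x$ is positive, then with probability at least $1/2$, Lemma 6 supplies an anchor for an alive fragment $\tau$ true at $x$. Either this is the first anchor for $\tau$, or $x$ is not near $U_\tau$. The latter can happen in two ways.

- If $|\mathrm{viol}(U_\tau,x)|>w$, we replace $U_\tau$ by $U_\tau\cap x$, which still contains $\tau$. This removes more than $w$ literals of $A_\tau\setminus\tau$. So it happens at most $m\le K$ times, and $U_\tau$ stays in $\mathcal U$.
- Otherwise $\mathrm{viol}(U_\tau,x)\not\subseteq V$. Now $\mathrm{viol}(U_\tau,x)\subseteq\mathrm{viol}(A_\tau,x)\subseteq\mathrm{var}(A_\tau\setminus\tau)$, and the last set has at most $K$ elements. So one of these elements newly enters $V$.

Count deaths, first anchors and these two events as progress. At most $2s(K+1)$ rounds make progress, and each completed round does so with probability at least $1/(20s)$. By Observation 1, the expected number of passes is at most 2.

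Within a pass, $|\mathcal U|\le s^{O(m)}$ and $|V|\le s^{O(1)}$. Each call of FIND-ANCHOR takes time $\mathrm{poly}(n)2^{O(\lg^2k)}$. So a pass takes time $\mathrm{poly}(n)s^{O(m+\sqrt w\lg s)}$. The logarithm of the last factor is $O(K^{1/3}\lg^{5/3}s)=O(k^{1/3}\lg^4k)$. ■

### 5.2 Correctness of LEARN-FAULTY

In this section we regard the execution as stopped as soon as a bad pattern is drawn. Observation 2 then applies throughout.

**Lemma 8** *If $|V|\le\kappa^{13}$, then* LEARN-CUBE *builds at most $2^{a/2}$ filters in expectation. Apart from* RESIDUAL *and the learners in its pool, it takes expected time $2^{O(a)}$.*

**Proof:** Consider one pass. For each term $t$ of the restricted target we maintain a term $U_t\supseteq t$, initially undefined. Apply Lemma 1 to the defined pairs $(t,U_t)$. No negative instance satisfies a term of the target, so an informative $x$ is positive. Let $t$ be a term it satisfies.

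If $U_t$ is undefined, put $U_t=x$. Otherwise $U_t$ has fewer than $L_a$ free variables. Indeed, these variables are free in $t$, so a filter on them would accept $x$, contrary to Observation 2. Since $x$ is not near $U_t$, it falsifies more than $w'$ literals of $U_t$. Replace $U_t$ by $U_t\cap x$.

Each replacement adds more than $w'$ free variables. So $U_t$ is assigned at most $m'$ times and always lies in $\mathcal U$. Thus at most $km'$ rounds make progress, and each completed round does so with probability at least $1/(10k)$. By Observation 1, the expected number of passes is at most 2.

We have $m'=O(\kappa^{1/3})$, and SAMPLE uses $\Delta=O(\kappa^{1/3}\lg\kappa)$. So the number of filters in a pass, and the time spent in SAMPLE, are both $2^{O(\kappa^{1/3}\lg^2\kappa)}$. By (1) this is at most $2^{a/2-1}$. Drawing the patterns of a filter takes time $2^{O(a)}$. ■

**Lemma 9** *Let $|V|\le\kappa^{13}$. Then* SPREAD$(y,V)$ *takes time $2^{O(a)}$ and outputs at most $|V|^3$ sets. If some term of $f$ true at $y$ has at least $\kappa^{10}$ free variables in $V$, then some output is free in a term of $f$ true at $y$.*

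**Proof:** The first claims follow from $|V|^d\le\kappa^{13d}\le(\kappa2^a)^{13}$.

Let $t$ be the given term. Removing $\mathrm{prot}(y)$, which has at most $k-1$ elements, cuts $V$ into at most $k$ intervals. One of them, $V'$, contains at least $(\kappa^{10}-k)/k\ge\kappa^9$ variables free in $t$.

Call a term *roomy* if it has at least $\kappa^8$ free variables in $V'$. The other terms have fewer than $\kappa^9$ such variables in total. So we may choose $i_0\in V'$ that is free in $t$ and is free only in roomy terms. We show that, for this $V'$ and $i_0$, the set $I$ is always free in a roomy term true at $y$, and that it reaches size $L_0$.

The invariant holds at the start. If TEST accepts for $i$, then some $y\oplus J$ with $I\cup\{i\}\subseteq J\subseteq V'$ satisfies a term $t'$. Since $J$ avoids $\mathrm{prot}(y)$, the instance $y$ also satisfies $t'$. Hence $J$ is free in $t'$. As $i_0\in J$, the term $t'$ is roomy, and the invariant is preserved.

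Now suppose $|I|<L_0$, and let $t'$ be the term given by the invariant. Take any $i\in V'\setminus I$ free in $t'$. At least $\kappa^8-L_0\ge\kappa^8/2$ further variables of $V'$ are free in $t'$. Since $2d\le\kappa$, the number of positive instances in the test set $\Sigma$ for $i$ is at least
$$\left(\frac{\kappa^8}{2d}\right)^d\ge\kappa^{7d}=\sqrt{\kappa^d\kappa^{13d}}\ge\sqrt{2^a|\Sigma|}.$$
So TEST accepts and the loop continues. ■

**Lemma 10** LEARN-FAULTY *always has $|V|\le\kappa^{13}$, and it completes at most $k$ stages.*

**Proof:** Call a term *captured* if the pool has a filter on a set free in that term. By Observation 2, each $y_j$ is positive and has $G(y_j)=0$. So it satisfies no captured term, and it lies in none of the earlier cubes of its batch. The variables picked at the end of a batch therefore exist. Also $|V|\le k\kappa^{10}\binom{k+1}2\le\kappa^{13}$.

Two of the $k+1$ instances in a batch satisfy a common term. The variable picked for that pair is new to $V$ and free in that term. So after $k\kappa^{10}$ batches, some term true at some $y\in Y$ has at least $\kappa^{10}$ free variables in $V$. By Lemma 9, the stage ends by capturing a term true at $y$. That term was not captured before. ■

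### 5.3 Time and Query Complexity

The time bounds below also bound the numbers of queries and the sizes of the hypotheses.

**Theorem 1** *Suppose that $\mathcal B$ learns DNF formulas with at most $k$ terms and at most $n$ variables in expected time $T$, using equivalence queries and complete membership queries. Then, using equivalence queries and a faulty oracle, $f$ can be exactly identified with probability at least $1-\delta$ in time*
$$\mathrm{poly}(T,n,1/\beta,\lg(1/\delta))\cdot2^{O(k^{1/3}\lg^4k)}.$$

**Proof:** Fix a reliable table and run LEARN-FAULTY, stopped at the first bad pattern. By Lemmas 9 and 10, it makes $\kappa^{O(1)}$ calls of SPREAD, builds $\kappa^{O(1)}$ filters of slack 0, and starts $\kappa^{O(1)}$ copies of LEARN-CUBE. By Lemma 8 and (1), the expected total number of filters is at most $2^a$. Each filter uses fresh coins, so a bad pattern is drawn with probability at most $2^a2^{-3a}\le1/4$.

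Define the *work* to be the total number of steps, excluding those in which RESIDUAL assembles hypotheses and checks them against components. A filter has $2^{O(a)}$ projections. Each copy of $\mathcal B$ receives correct membership answers and true counterexamples for a fixed formula with at most $k$ terms. So it takes at most $T$ steps in expectation, each simulated in time $2^{O(a)}$. With Lemmas 8 and 9, the expected work is therefore $T2^{O(a)}$.

By Markov's inequality, with probability at least $1/2$ no bad pattern is drawn and the work is at most four times this bound. Every counterexample handled by RESIDUAL leads to at least one step of work, and the hypotheses it combines were written down during the work. So the total time is polynomial in the work and $2^a$. In this event the run ends with "yes" within time $\mathrm{poly}(T)2^{O(a)}$.

Cut the run off at that time, and make up to $\lceil\lg(2/\delta)\rceil$ attempts. All of them fail with probability at most $\delta/2$. The table is unreliable with probability at most $\delta/2$. The definition of $a$ gives the stated bound. ■

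Taking $\mathcal B$ to be LEARN-COMPLETE and applying Lemma 7 gives our main result.

**Theorem 2** *Using equivalence queries and a faulty oracle, every $k$-term DNF formula can be exactly identified with probability at least $1-\delta$ in time*
$$\mathrm{poly}(n,1/\beta,\lg(1/\delta))\cdot2^{O(k^{1/3}\lg^4k)}.$$
*In particular, this holds for the incomplete oracle with $\beta=1-p$, and for persistent noise of known rate $\eta<1/2$ with $\beta=1-2\eta$.*

For representational identification we use four known facts.

- A $k$-term DNF formula has fewer than $2^k$ prime implicants [CM78].
- In time $\mathrm{poly}(n)2^{O(k)}$ one can construct a *universal set* of instances, which exhibits every assignment to every set of at most $k$ variables [NSS95].
- A $k$-term DNF formula over $\nu\ge2$ variables can be learned in time $\nu^{O(k)}$ from DNF equivalence queries alone [BS90].
- The *consensus* of two terms that conflict on exactly one variable is their union with that variable removed. If every consensus of two terms of a DNF formula contains a term of the formula, then the formula includes all its prime implicants [Qui55].

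**Theorem 3** *Using DNF equivalence queries and a faulty oracle, one can output a DNF formula with at most $k$ terms that is equivalent to $f$, with probability at least $1-\delta$, in time*
$$\mathrm{poly}(n,1/\beta,\lg(1/\delta))\cdot2^{O(k^2)}.$$

**Proof:** We use a standard base learner (compare [Bsh97]). To decide whether a term $t$ is an implicant, overwrite each member of a universal set with the literals of $t$ and query the results. If some negative $z$ satisfies $t$, then one of the results agrees with $z$ on $\mathrm{prot}(z)$ and is negative. So the test is exact.

Let $\mathcal B$ start with the empty disjunction. It shortens each counterexample greedily to a prime implicant and adds that term to its hypothesis. It takes time $\mathrm{poly}(n)2^{O(k)}$, and its hypotheses have fewer than $2^k$ terms.

Run LEARN-FAULTY with this $\mathcal B$, and with the algorithm of [BS90] in place of LEARN-CUBE. Each cube now costs $\kappa^{O(k)}$. This is $2^{O(k^2+a)}$, because $k\lg\kappa\le k^2+\lg^2\kappa$. Only filters of slack 0 remain. The hypothesis for such a filter is a conjunction of $k+1$ DNF formulas, which multiplies out to at most $2^{k(k+1)}$ terms. Hence every equivalence query can be written in DNF. The proof of Theorem 1 now yields a DNF formula $h$ equivalent to $f$ in time $2^{O(k^2+a)}$.

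Evaluating $h$ provides a complete oracle. Shorten each term of $h$ to a prime implicant. While some consensus of two listed primes contains no listed prime, shorten it to a new prime and add it. This produces all the prime implicants, of which there are fewer than $2^k$. Every term of $f$ contains one of them, so some set of at most $k$ primes has disjunction $f$. We find such a set with $2^{O(k^2)}$ further equivalence queries. ■

## 6 Concluding Remarks

We have shown that $k$-term DNF formulas can be learned in time subexponential in $k$ and polynomial in all other parameters, even when membership answers are persistently missing or reversed at random.

The subexponential bound uses circuit hypotheses. When a $k$-term output is required, our bound is $2^{O(k^2)}$, which is the same dependence on $k$ that [GM92] reports for a complete oracle.

It remains open whether the overhead in Theorem 1 can be made polynomial in $k$. The difficulty comes from terms with only $O(k)$ free variables, which may be too few to support a filter. LEARN-CUBE learns these from counterexamples alone. It would also be interesting to allow the false positive rate to vary from one instance to another, since our analysis of SPREAD uses a common rate $p_0$.
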